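\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rhat}{\widehat R}

\title{Steady activity patterns determine the worst case of activity-dependent epidemic spreading on undirected brain networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Neuronal activity promotes the transmission of pathological proteins, and recent network models express the epidemic threshold through a steady activity pattern. Activity is not steady, however, and imaging reports averages over time and over neurons. Here, we determine what such averages guarantee. We study susceptible--infected--susceptible spreading on an undirected network with uniform clearance, in which activity rescales transmission at the source node by a bounded positive gain. For any distribution of activity patterns, the supremum of the invasion rate over all orderings in time is given exactly by a concave envelope of the steady spectral radius. Neither weak coupling nor a separation of timescales is assumed. In particular, if every steady pattern in a compact convex set is subcritical, then no time course within that set can sustain the mean-field epidemic, even under feedback from pathology. On directed networks this principle can fail by an arbitrarily large factor. The corresponding principle for suppression holds exactly when the adjacency matrix is positive semidefinite or has one positive eigenvalue. On every other connected undirected network, some rhythm slows invasion more than any steady mixture of its own patterns. We also find sharp limits on how far a rhythm of given period can move the threshold. Finally, for equitable multiscale networks, we bound growth using only regional connectivity, internal spectral bounds, and regional means and variances of activity.
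\end{abstract}

\section{Introduction}

Pathological tau travels along the anatomical connections of the brain, and neuronal firing enhances its propagation~\cite{raj,wu}. Alexandersen and colleagues combined these observations in a susceptible--infected--susceptible (SIS) model whose transmission rates depend on activity at the source node~\cite{source}. When activity rests at a stable fixed point, the epidemic threshold is set by the spectral radius of an activity-weighted adjacency matrix. For symmetric networks, they expanded this quantity to second order in the coupling, separated regional means from within-region variation, and compared the predictions with human imaging. A subsequent study added nonlinear feedback, again around a stable activity equilibrium~\cite{followup}.

Two questions lie beyond this fixed-point description. The first concerns measurement. A metabolic scan is compatible with a vast family of oscillations, travelling waves, and switches between brain states. How dangerous can these hidden time courses be? The second concerns treatment. Stimulation can change when neurons fire as well as how much they fire. Can a schedule achieve something that no steady intervention can?

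The general theory of time-varying epidemics does not settle these questions. It identifies the threshold with a Floquet multiplier, a next-generation operator, or a joint spectral radius~\cite{bacaer,wang,valdano,aitrami}. These objects require either the whole time course or an optimization over all time courses. Mason and Shorten conjectured that, for positive systems, stability of every steady mixture would suffice for stability under switching. This is true in dimension two~\cite{gurvits} and for special families, including symmetric matrices and certain families with rank-one differences~\cite{fornasini}, but it is false from dimension three onward~\cite{gurvits,fainshil}. Source modulation falls outside these families. It makes transmission asymmetric even on an undirected network, and its perturbations can have full rank.

Comparisons with averaged systems give further partial information. A geometric average of the transmission rates bounds periodic growth from below~\cite{cgp}, and growth is monotone in frequency when the time-dependent matrix is itself symmetric~\cite{lls}. For steady patterns, the signs of the network's eigenvalues give conditions for convexity or concavity of the spectral radius~\cite{friedland,ddz}, and bounds are available from partial knowledge of the transmission matrix~\cite{bbb}. These results do not identify the worst time course of activity.

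Here, we solve that problem for every connected undirected network with uniform clearance. The fastest growth is approached by dividing the activity patterns into groups, mixing rapidly within each group, and moving slowly between groups. No resonance at an intermediate frequency does better. To our knowledge, even the resulting Mason--Shorten property is new for this class of systems. The proof uses a quadratic Lyapunov function that follows a running average of activity.

We then show that suppression behaves differently, and we classify the networks on which a rhythm can outperform all steady patterns. We next quantify how slow a rhythm must be to matter. Finally, we combine the temporal theory with a spatial moment bound. This extends the second-order variance correction of Ref.~\cite{source} to a guarantee that holds at any coupling strength and for time-varying activity.

\section{Results}

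We present the results in four parts. Section~\ref{sec:worst} determines the worst-case growth rate, and Sec.~\ref{sec:best} asks when timing improves suppression. Section~\ref{sec:time} bounds the effect of fluctuations on a given timescale. Section~\ref{sec:space} passes from neurons to regions. All proofs are given in Methods.

\subsection{A concave envelope gives the worst-case growth rate}\label{sec:worst}

Let $W$ be a symmetric, nonnegative, irreducible $N\times N$ matrix, with $N\ge2$ and spectral radius $\lambda_0=\rho(W)$. Activity multiplies transmission from node $j$ by a gain $g_j(t)$. In Ref.~\cite{source}, $g_j=1+\delta a_j$, where $a_j$ is activity and $\delta$ is the coupling. A \emph{schedule} is any measurable function
\[
g:[0,\infty)\to\Omega=[g_-,g_+]^N,\qquad 0<g_-<g_+,
\]
and we put $\Gamma=g_+/g_-$. Write $D_g=\operatorname{diag}(g)$, and let $\odot$ denote the entrywise product. With transmission rate $\beta>0$ and clearance rate $\zeta>0$, the mean-field infection probabilities $p(t)\in[0,1]^N$ obey
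\begin{equation}\label{eq:sis}
\dot p=\beta(\one-p)\odot WD_{g(t)}p-\zeta p .
\end{equation}
These assumptions hold throughout unless stated otherwise.

Small seeds evolve by $e^{-\zeta t}\Phi(t)$, where $\dot\Phi=\beta WD_{g(t)}\Phi$ and $\Phi(0)=I$. Their invasion rate is $\beta\Lambda-\zeta$, with
\[
\Lambda=\limsup_{t\to\infty}\frac1{\beta t}\log\|\Phi(t)\|.
\]
All norms are Euclidean. For a $T$-periodic schedule, $\Lambda=(\beta T)^{-1}\log\rho(\Phi(T))$. For a steady pattern, $\Lambda$ equals
\[
R(g)=\rho(WD_g),
\]
which gives the threshold $\zeta/R(g)$ of Ref.~\cite{source}.

Let $\nu_t$ be the distribution of $g(s)$ when $s$ is uniform on $[0,t]$. It records how long each pattern was present and forgets their order. We say that a schedule \emph{has law} $\nu$ if $\nu_t\to\nu$ weakly. For a probability measure $\nu$ on $\Omega$, let $\bar\nu$ be its mean, and define
\begin{equation}\label{eq:env}
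\Rhat(\nu)=\sup\Big\{\sum_k\theta_kR(\bar\nu^k):\ \nu=\sum_k\theta_k\nu^k\Big\}.
\end{equation}
The supremum runs over finite convex combinations of probability measures. Thus $\Rhat$ is the concave envelope of $\nu\mapsto R(\bar\nu)$, a construction familiar from information design~\cite{kg}. If activity visits only two patterns $g^1,g^2$, it is the least concave majorant of $\theta\mapsto R(\theta g^1+(1-\theta)g^2)$ on $[0,1]$, evaluated at the fraction of time spent in $g^1$.

\begin{theorem}[Worst-case growth]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every schedule and every $t>0$,
\[
\rho(\Phi(t))\le e^{\beta t\Rhat(\nu_t)},\qquad
\|\Phi(t)\|\le\sqrt{3\Gamma}\,e^{\beta t\Rhat(\nu_t)}.
\]
\item[(ii)] For every $\beta>0$ and every probability measure $\nu$ on $\Omega$,
\[
\sup\{\Lambda:\ g\text{ has law }\nu\}=\Rhat(\nu).
\]
The supremum is approached by periodic schedules.
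\end{enumerate}
\end{theorem}

An optimization over products of noncommuting matrices therefore reduces to steady spectral radii. The bound also controls transients, with a prefactor that does not depend on the network or its size. Coarser information about activity leads to equally exact answers.

\begin{corollary}[Extinction criteria]\label{cor:ext}
Let $K\subset\Omega$ be compact and convex.
\begin{enumerate}
\item[(i)] The maximum of $\Lambda$ over $K$-valued schedules is $\max_KR$. Among those with long-time average $\bar g$, the supremum is the concave envelope of $R|_K$ at $\bar g$.
\item[(ii)] Every solution of Eq.~\eqref{eq:sis}, including one whose schedule is generated by feedback from $p$, satisfies
\[
\|p(t)\|\le\sqrt{3\Gamma}\,e^{(\beta\Rhat(\nu_t)-\zeta)t}\|p(0)\|.
\]
The disease-free state is globally exponentially stable for all $K$-valued schedules if and only if $\beta\max_KR<\zeta$.
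\item[(iii)] Consider the stochastic SIS process $X(t)\in\{0,1\}^N$ with infection rates $\beta\sum_jW_{ij}g_j(t)X_j$ and clearance rate $\zeta$. Suppose that activity is generated without feedback from infection. Given the activity path, the probability that infection remains at time $t$ is at most $N\sqrt{3\Gamma}\,e^{(\beta\Rhat(\nu_t)-\zeta)t}$.
\end{enumerate}
\end{corollary}

The bound in (ii) also holds for the discrete update of Ref.~\cite{source} with step $\varepsilon<1/\zeta$, at times $t=n\varepsilon$ and with $\beta$ replaced by $\beta/(1-\varepsilon\zeta)$.

Symmetry of the anatomy cannot be dropped. On a directed ring, a travelling wave can make the threshold an arbitrarily small fraction of the threshold of every steady mixture of its patterns (Sec.~\ref{sec:pfperiod}).

\subsection{The signs of the network eigenvalues decide whether timing improves suppression}\label{sec:best}

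We next ask whether the best case is also determined by steady patterns. Here $K$ represents the patterns that a treatment is allowed to impose.

\begin{theorem}[Three classes of networks]\label{thm:three}
\leavevmode
\begin{enumerate}
\item[(a)] If $W$ is positive semidefinite, every schedule with law $\nu$ satisfies
\[
R(\bar\nu)\le\Lambda\le\int R\,d\nu .
\]
\item[(b)] If $W$ has exactly one positive eigenvalue, every schedule with law $\nu$ satisfies
\[
\int R\,d\nu\le\Lambda\le R(\bar\nu).
\]
\item[(c)] For every other $W$, and for all $\beta,T>0$, there is a $T$-periodic sinusoidal schedule whose values form a segment $K\subset\Omega$ and for which $\Lambda<\min_KR$.
\end{enumerate}
In (a) and (b), both bounds are sharp for every $\nu$. Moreover, $\Lambda\ge\min_KR$ holds for all compact convex $K\subset\Omega$ and all $K$-valued schedules if and only if $W$ is of class (a) or (b). As the network and gain range vary, $\Lambda/\min_KR$ can be arbitrarily small.
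\end{theorem}

Rank-one networks belong to both (a) and (b), so their growth depends only on mean activity. The loopless all-to-all network belongs to (b), so fluctuations about a given mean never accelerate invasion on it. Class (c) is broad. It contains every loopless network with two disjoint edges that no other edge joins, because interlacing gives two positive eigenvalues and the zero trace gives a negative one.

The mechanism in (c) is a difference in response times. Subdominant modes with positive eigenvalues turn heterogeneity into additional growth, whereas modes with negative eigenvalues turn it into a loss. The former relax more slowly, so a rhythm attenuates their contribution more strongly.

For an alternation between two patterns, the lower bound in (a) follows from the Golden--Thompson inequality. That inequality has no direct extension to three general factors~\cite{ft}. Entrywise nonnegativity of $W$ is what allows arbitrary schedules here.

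\subsection{Only slow fluctuations can move the threshold appreciably}\label{sec:time}

We now restrict the timescale of activity. For a $T$-periodic schedule, let $\beta_c$ be the unique $\beta$ at which $\rho(\Phi(T))=e^{\zeta T}$. Let $\bar\beta_c=\zeta/R(\bar g)$ be the threshold computed from the time average $\bar g$.

\begin{theorem}[Sharp period bounds]\label{thm:period}
For every $T$-periodic schedule,
\[
\frac{\tanh\sigma}{\sigma}\le\frac{\beta_c}{\bar\beta_c}\le\frac{\sinh\sigma}{\sigma},\qquad\sigma=\frac{\zeta T}2 .
\]
For each $\sigma>0$, both constants are optimal over all networks and gain ranges.
\end{theorem}

Neither network size nor amplitude appears in these bounds. For example, with a clearance time of thirty days, no daily rhythm moves the threshold away from $\bar\beta_c$ by more than one part in $10^4$.

A related guarantee covers aperiodic activity and non-exponential clearance. Let $w(t)$ be the probability that an infection lasts longer than $t$. The linearized dynamics become
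\begin{equation}\label{eq:renewal}
x(t)=w(t)x(0)+\beta\int_0^tw(t-s)WD_{g(s)}x(s)\,ds .
\end{equation}
Assume that $w$ is continuous and convex, with $w(0)=1$ and $\tau=\int_0^\infty w<\infty$. Then $\Pi(dL)=L^2w''(dL)/(2\tau)$ is a probability measure on window lengths. For exponential clearance it is the gamma distribution with shape $3$ and rate $\zeta$.

\begin{proposition}[Window averages]\label{prop:window}
Let $R_L=\sup_{t\ge0}R\big(L^{-1}\int_t^{t+L}g\big)$. If $\beta\tau\int R_L\,\Pi(dL)<1$, then every solution of Eq.~\eqref{eq:renewal} tends to zero. In particular, this holds if $g$ takes values in a compact convex set $K$ with $\beta\tau\max_KR<1$.
\end{proposition}

Individual spikes thus enter this criterion only through their moving averages.

\subsection{Regional means and variances bound growth on multiscale networks}\label{sec:space}

We finally suppose that activity is measured only by region. Divide the nodes into $B\ge2$ regions of size $M$, and let $\langle\cdot\rangle_b$ denote the average over region $b$. As in Ref.~\cite{source}, assume that the partition is equitable: every row of the block $W_{bc}$ has sum $Q_{bc}$. About the remaining wiring, we assume only that there are numbers $\mu_b\ge0$ with
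\begin{equation}\label{eq:mu}
x^\top Wx\le M\sum_b\mu_b\langle x^2\rangle_b
\quad\text{whenever }\langle x\rangle_b=0\text{ for all }b .
\end{equation}
Internal modes need not be localized to single regions.

Call a pair $(u,v)$ of regional means and variances \emph{admissible} if $g_-\le u_b\le g_+$ and $0\le v_b\le(g_+-u_b)(u_b-g_-)$ for all $b$. These are exactly the moments of distributions on $[g_-,g_+]$. Define the effective gain
\begin{equation}\label{eq:eff}
\tilde g_b(\lambda)=u_b+\frac{\mu_bv_b}{\lambda-\mu_bz_b},\qquad z_b=g_+-\frac{v_b}{g_+-u_b},
\end{equation}
with $z_b=g_+$ if $v_b=0$. Set
\[
F(u,v)=\inf\big\{\lambda>g_+\max_b\mu_b:\ \rho(QD_{\tilde g(\lambda)})\le\lambda\big\}.
\]
Since $\tilde g$ is nonincreasing in $\lambda$, this number can be found by bisection using $B\times B$ matrices. Finally, let $\widehat F(u,v)$ be the supremum of $\sum_k\theta_kF(u^k,v^k)$ over finite mixtures of admissible pairs satisfying
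\begin{equation}\label{eq:pool}
\sum_k\theta_ku_b^k=u_b,\qquad\sum_k\theta_k\big[v_b^k+(u_b^k-u_b)^2\big]\le v_b\qquad\text{for all }b .
\end{equation}

\begin{theorem}[Regional worst case]\label{thm:region}
Let $W$ be equitable with quotient $Q$ and satisfy Eq.~\eqref{eq:mu}, and let $(u,v)$ be admissible.
\begin{enumerate}
\item[(i)] If $\langle g(t)\rangle_b=u_b$ and $\langle(g(t)-u_b)^2\rangle_b\le v_b$ for all $t$ and $b$, then $\Lambda\le F(u,v)$.
\item[(ii)] If these two conditions hold only for the long-time averages of their left-hand sides, then $\Lambda\le\widehat F(u,v)$.
\item[(iii)] Suppose that $\mu_b\le Q_{bb}$ and $v_b>0$ for all $b$. Then each bound equals the supremum of $\Lambda$ over all region sizes, networks (self-loops allowed), and schedules satisfying its hypotheses.
\end{enumerate}
\end{theorem}

To compare with perturbation theory, take $g=\one+\delta a$ with $a\in[0,1]^N$, $g_+=1+\delta$, and $\mu_b<\lambda_0$. As $\delta\downarrow0$,
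\[
\tilde g_b(F)=1+\delta\langle a\rangle_b+\delta^2\operatorname{Var}_b(a)\frac{\mu_b}{\lambda_0-\mu_b}+O(\delta^3).
\]
The variance term is the correction derived in Ref.~\cite{source} for one localized internal mode per region. It is therefore also the leading variance term of a bound that needs neither localization nor steady activity.

\section{Discussion}

Imaging discards both the order of activity patterns and their structure within regions. Our results measure how much this lost information can accelerate pathological invasion.

\subsection{Timing acts asymmetrically on risk and protection}

On an undirected network, no rhythm is more dangerous than the worst steady mixture of its patterns. On a network of class (c), some rhythm is more protective than the best such mixture. Within the model, the safety of a convex family of interventions can thus be established by steady calculations, although an optimization restricted to steady interventions may miss the best one. Theorem~\ref{thm:period} indicates where to look for this additional benefit. Rapid stimulation moves the threshold almost entirely through the mean gain, so a substantial effect of timing requires periods comparable to or longer than the clearance time.

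\subsection{Methodological Considerations}

The proofs use symmetric anatomy, a common clearance law, and modulation at the source alone. Tractography produces symmetric matrices, but axonal projections are directed, and the ring example shows that this distinction can matter. Feedback from pathology is covered in the mean-field model only. In the stochastic process, feedback correlates a node's gain with its own infection state, and Corollary~\ref{cor:ext}(iii) does not apply. The protective rhythms of Theorem~\ref{thm:three}(c) use a specially chosen set $K$, and we do not claim that they exist under every treatment constraint.

\subsection{Future Directions}

The smallest growth rate for a given law remains undetermined on networks of class (c). Our results also concern whether pathology grows, and leave open the range of spatial patterns in which it can grow. On the empirical side, Theorem~\ref{thm:region} singles out the internal spectral bounds $\mu_b$ as the anatomical measurements needed to interpret activity variance.

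\subsection{Conclusion}

The spectral radius of the activity-weighted network was introduced for activity at equilibrium. On undirected networks with uniform clearance, its concave envelope gives the exact worst case over all time courses with a given law.

\section{Methods}

We use standard Perron--Frobenius theory. On positive vectors, $R$ is monotone, positively homogeneous, and smooth. Because $WD_c$ is similar to the symmetric nonnegative matrix $D_c^{1/2}WD_c^{1/2}$,
\begin{equation}\label{eq:ray}
|y^\top Wy|\le R(c)\,y^\top D_c^{-1}y\qquad(c>0,\ y\in\mathbb R^N),
\end{equation}
with equality for some $y>0$. In Secs.~\ref{sec:pfupper}--\ref{sec:pflower}, we rescale time so that $\beta=1$ when estimating $\Phi$.

\subsection{The upper bound on growth}\label{sec:pfupper}

We prove Theorem~\ref{thm:main}(i) at a fixed time $T$. The matrix $\Phi(T)^\top$ is the propagator over $[0,T]$ of $\dot y=D_{g(T-t)}Wy$. Time reversal preserves $\nu_T$, and transposition preserves the norm and spectral radius. After renaming the schedule, it suffices to bound the propagator of
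\begin{equation}\label{eq:y}
\dot y=D_{g(t)}Wy .
\end{equation}

\paragraph{A running average of activity.}
The convex cone $\mathcal C=\{c>0:c_i\le\Gamma c_j\text{ for all }i,j\}$ contains $\Omega$. Its section $S=\{c\in\mathcal C:R(c)=1\}$ is radially homeomorphic to the compact convex set $\{c\in\mathcal C:\sum_ic_i=1\}$. For $G(0)\in S$, solve
\[
\dot G=R(G)\,g(t).
\]
The function $R$ is locally Lipschitz and grows at most linearly, and every entry of $G$ increases strictly. The solution therefore exists uniquely on $[0,T]$, stays in $\mathcal C$, and depends continuously on $G(0)$. By Brouwer's theorem, the map $G(0)\mapsto G(T)/R(G(T))$ has a fixed point in $S$. Start from this point and put
\[
h=R(G),\qquad H=h(T)>1,\qquad c=G/h,\qquad\ell=\dot h/h\ge0 .
\]
The functions $h$ and $c$ are Lipschitz, $h(0)=1$, and
\begin{equation}\label{eq:filter}
\dot c=g-\ell c\ \text{ a.e.},\qquad R(c(t))=1,\qquad c(T)=c(0),\qquad\int_0^T\ell=\log H .
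\end{equation}

\paragraph{A moving Lyapunov function.}
Define
\[
V_t(y)=2y^\top D_{c(t)}^{-1}y-y^\top Wy .
\]
Equation~\eqref{eq:ray} and $R(c)=1$ give
\begin{equation}\label{eq:equiv}
y^\top D_c^{-1}y\le V_t(y)\le3y^\top D_c^{-1}y .
\end{equation}
Along a solution of Eq.~\eqref{eq:y}, write $x=Wy$ and $\xi_i=y_i/c_i$. Then $\dot y_i=g_ix_i$, and almost everywhere
\begin{align*}
\frac d{dt}V_t(y)
&=4\sum_ig_i\xi_ix_i-2\sum_i(g_i-\ell c_i)\xi_i^2-2\sum_ig_ix_i^2\\
&=2\ell\,y^\top D_c^{-1}y-2\sum_ig_i(\xi_i-x_i)^2\ \le\ 2\ell\,V_t(y).
\end{align*}
Since $V_T=V_0$, the propagator has operator norm at most $H$ in the norm $\sqrt{V_0}$. Its spectral radius is therefore at most $H$. By Eq.~\eqref{eq:equiv} and $c(0)\in\mathcal C$, its Euclidean norm is at most $\sqrt{3\Gamma}H$.

\paragraph{Comparison with the envelope.}
It remains to prove $\log H\le T\Rhat(\nu_T)$. We have $G(t)=G(0)+\int_0^thg$ and $G(T)=HG(0)$. Hence
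\[
c(t)=\int_0^T\phi(t,s)g(s)\,ds,\qquad
\phi(t,s)=\frac{h(s)}{h(t)}\Big(\frac1{H-1}+1_{\{s\le t\}}\Big).
\]
Because $\ell/h=-\frac d{dt}(1/h)$, for every $s$,
\begin{equation}\label{eq:unity}
\int_0^T\ell(t)\phi(t,s)\,dt=h(s)\Big(\frac{1-1/H}{H-1}+\frac1{h(s)}-\frac1H\Big)=1 .
\end{equation}
Given $\eta\in(0,1)$, partition $[0,T]$ into finitely many intervals $I_k$, with points $t_k\in I_k$, such that $c(t)\ge(1-\eta)c(t_k)$ on $I_k$. By Eq.~\eqref{eq:unity}, the nonnegative functions $\phi_k(s)=\int_{I_k}\ell(t)\phi(t,s)\,dt$ sum to one. Write the image of the measure $T^{-1}\phi_k(s)\,ds$ under $g$ as $\theta_k\nu^k$, with $\nu^k$ a probability measure. Then $\nu_T=\sum_k\theta_k\nu^k$, and
\[
T\theta_k\bar\nu^k=\int_{I_k}\ell(t)c(t)\,dt\ge(1-\eta)\,c(t_k)\int_{I_k}\ell .
\]
Apply $R$, use $R(c(t_k))=1$, and sum over $k$. This gives $T\Rhat(\nu_T)\ge(1-\eta)\log H$. Letting $\eta\to0$ completes the proof. \qed

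\subsection{Sharpness and extinction}\label{sec:pfsharp}

\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
We first check that $\Rhat$ is weakly continuous. Let $(Z,Z')$ be a coupling of $\nu$ and $\nu'$, and let $\nu=\sum_k\theta_k\nu^k$. Transporting each $\nu^k$ by the conditional law of $Z'$ given $Z$ yields a decomposition of $\nu'$. The component means move by at most $\mathbb E\|Z-Z'\|$ on average. Since $R$ is Lipschitz on $\Omega$, the envelope is Lipschitz in the Wasserstein distance, which metrizes weak convergence. Part (i) now gives $\Lambda\le\Rhat(\nu)$.

The converse combines the standard fast and slow switching limits~\cite{benaim}. Fix $\nu=\sum_{k=1}^m\theta_k\nu^k$ with all $\theta_k>0$, and put $Y=\sum_k\theta_kR(\bar\nu^k)$. Choose measurable maps from $[0,1)$ to the support of $\nu^k$ with law $\nu^k$. Divide a period $T$ into phases of lengths $\theta_kT$, and run the $k$th map $n$ times during phase $k$. This schedule has law $\nu$. One run has propagator $I+n^{-1}\theta_kTWD_{\bar\nu^k}+O(n^{-2})$, so as $n\to\infty$,
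\[
\Phi(T)\to P=e^{\theta_mTWD_{\bar\nu^m}}\cdots e^{\theta_1TWD_{\bar\nu^1}}.
\]
Let $r^k>0$ be a Perron vector of $WD_{\bar\nu^k}$, and choose $C$ with $r^k\le Cr^l$ for all $k,l$. Then
\[
C^{-m}e^{TY}r^1\le Pr^1\le C^me^{TY}r^1 .
\]
Thus $|T^{-1}\log\rho(P)-Y|\le(m\log C)/T$. Choosing first $T$ and then $n$ large makes $\Lambda$ arbitrarily close to $Y$. \qed

\paragraph{Proof of Corollary~\ref{cor:ext}.}
For any schedule, choose times realizing the upper limit that defines $\Lambda$, and a subsequence along which $\nu_t$ converges weakly. Theorem~\ref{thm:main}(i) and continuity give
\begin{equation}\label{eq:subseq}
\Lambda\le\Rhat(\nu)\quad\text{for some limit point $\nu$ of $\nu_t$ as $t\to\infty$.}
\end{equation}
If the schedule is $K$-valued, all component means in Eq.~\eqref{eq:env} lie in $K$ and average to $\bar\nu$. This gives both upper bounds in (i). The first is attained by a steady pattern. The second is approached by applying the construction above to finitely supported laws on $K$.

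In (ii), $\dot p\le(\beta WD_g-\zeta I)p$ along the realized schedule. The propagator is nonnegative, so $0\le p(t)\le e^{-\zeta t}\Phi(t)p(0)$, and Theorem~\ref{thm:main}(i) applies. Conversely, if $\beta R(g)\ge\zeta$ for some $g\in K$, the linearization for that steady pattern has a nonnegative eigenvalue, which excludes exponential stability.

In (iii), the conditional marginals $p_i=\mathbb E[X_i\mid g]$ obey the same differential inequality, because $(1-X_i)X_j\le X_j$. The survival probability is at most $\sum_ip_i\le\sqrt N\|p\|$, and $\|p(0)\|\le\sqrt N$. \qed

The discrete-time statement follows from the entrywise inequality
\[
(1-\varepsilon\zeta)I+\varepsilon\beta WD_g\le e^{-\varepsilon\zeta}\exp\Big(\frac{\varepsilon\beta}{1-\varepsilon\zeta}WD_g\Big).
\]

\subsection{Lower bounds and protective rhythms}\label{sec:pflower}

We prove Theorem~\ref{thm:three}. For a symmetric nonnegative $W$, the function $R$ is convex if $W$ is positive semidefinite and concave if $W$ has one positive eigenvalue~\cite[Theorem~1.1]{ddz}. Jensen's inequality and Theorem~\ref{thm:main} then give the upper bounds in (a) and (b). The construction in Sec.~\ref{sec:pfsharp} approaches $R(\bar\nu)$ with the trivial decomposition, and $\int R\,d\nu$ with fine partitions of $\Omega$. This gives sharpness once the lower bounds are proved.

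\paragraph{Positive semidefinite networks.}
We need the following inequality for finite signed measures $\alpha$ on $[0,L]$:
\begin{equation}\label{eq:mag}
\mathcal E(\alpha,\alpha):=\frac12\iint e^{-|f-f'|}\,\alpha(df)\,\alpha(df')\ge\frac{\alpha([0,L])^2}{L+2}.
\end{equation}
It amounts to the known formula for the magnitude of an interval~\cite{lw}. To verify it, note that the bilinear form $\mathcal E$ is positive semidefinite, since $e^{-|f|}$ has a positive Fourier transform. Let $\alpha_0$ be Lebesgue measure on $[0,L]$ plus unit masses at $0$ and $L$. Direct integration gives $\frac12\int e^{-|f-f'|}\alpha_0(df')=1$ on $[0,L]$. Hence $\mathcal E(\alpha,\alpha_0)=\alpha([0,L])$ and $\mathcal E(\alpha_0,\alpha_0)=L+2$, and Cauchy--Schwarz gives Eq.~\eqref{eq:mag}.

Fix $T$, and put $\bar g=\bar\nu_T$. Let $r>0$ be the unit Perron vector of $WD_{\bar g}$, and let $Z=\sum_i\bar g_ir_i^2$. The entries of $x(t)=\Phi(t)r$ are nondecreasing. Thus $f_i(t)=\log(x_i(t)/r_i)$ lies in $[0,L]$ for $t\le T$, where $L=\max_if_i(T)$. Multiply
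\[
x_i(t)\ge\int_0^t\sum_jW_{ij}g_j(s)x_j(s)\,ds
\]
by $g_i(t)r_i^2/x_i(t)$, sum over $i$, and integrate over $t$. Nonnegativity and symmetry of $W$ yield
\begin{align*}
TZ&\ge\iint_{0<s<t<T}\sum_{i,j}g_i(t)r_iW_{ij}g_j(s)r_j\,e^{f_j(s)-f_i(t)}\,ds\,dt\\
&\ge\frac12\int_0^T\!\!\int_0^T\sum_{i,j}g_i(t)r_iW_{ij}g_j(s)r_j\,e^{-|f_j(s)-f_i(t)|}\,ds\,dt .
\end{align*}
Write $W=\sum_k\varphi^k(\varphi^k)^\top$. The last expression equals $\sum_k\mathcal E(\alpha_k,\alpha_k)$, where $\alpha_k$ places mass $\varphi_i^kr_ig_i(t)\,dt$ at $f_i(t)$ for each $i$ and $t$. Equation~\eqref{eq:mag} gives
\[
TZ\ge\frac{T^2(\bar g\odot r)^\top W(\bar g\odot r)}{L+2}=\frac{T^2R(\bar g)Z}{L+2}.
\]
Therefore $L\ge TR(\bar g)-2$, and
\begin{equation}\label{eq:lowa}
\|\Phi(T)\|\ge\big(\min_ir_i\big)\,e^{TR(\bar\nu_T)-2}.
\end{equation}
Compactness of $\Omega$ bounds $\min_ir_i$ away from zero uniformly in $T$. This proves (a).

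\paragraph{Networks with one positive eigenvalue.}
By Sylvester's law of inertia, $A=D_g^{1/2}WD_g^{1/2}$ has $R(g)$ as its only positive eigenvalue. Hence $A^2-R(g)A$ is positive semidefinite, and so is $WD_gW-R(g)W$. Along Eq.~\eqref{eq:y},
\[
\frac d{dt}\,y^\top Wy=2y^\top WD_gWy\ge2R(g)\,y^\top Wy .
\]
Start from the unit Perron vector of $W$, and use $y^\top Wy\le\lambda_0\|y\|^2$. After the time reversal of Sec.~\ref{sec:pfupper}, we obtain
\begin{equation}\label{eq:lowb}
\|\Phi(T)\|\ge\exp\int_0^TR(g(t))\,dt .
\end{equation}
This proves (b). Equations~\eqref{eq:lowa} and~\eqref{eq:lowb} also give $\Lambda\ge\min_KR$ in both classes, whether or not the schedule has a law.

\paragraph{All other networks.}
Rescale $W$ and $\Omega$ reciprocally so that $\one$ is interior to $\Omega$. There are orthonormal eigenvectors $q_0>0$, $q_+$, and $q_-$, with eigenvalues $\lambda_0>\lambda_+>0>\lambda_-$. Put $\Delta_\pm=\lambda_0-\lambda_\pm$. For numbers $d_\pm$ chosen below, define $a$ by $a\odot q_0=d_+q_++d_-q_-$. Consider $g(t)=\one+\epsilon a\cos\omega t$, with any prescribed $\omega>0$.

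At $\epsilon=0$ the dominant Floquet multiplier is simple. Thus $\Lambda$ and the periodic solution of $\dot x+\Lambda x=WD_gx$ are analytic near $\epsilon=0$, if we normalize $q_0^\top x$ to have time average one. Projecting on $q_0$ and averaging over time gives
\[
\Lambda=\lambda_0+\epsilon\lambda_0\,\overline{\cos\omega t\;(d_+q_++d_-q_-)^\top x}.
\]
We have $q_\pm^\top x=\epsilon\xi_\pm+O(\epsilon^2)$, where $\xi_\pm$ is the periodic solution of $\dot\xi_\pm+\Delta_\pm\xi_\pm=\lambda_\pm d_\pm\cos\omega t$. It follows that
\[
\Lambda=\lambda_0+\frac{\epsilon^2\lambda_0}2\sum_\pm\frac{\lambda_\pm d_\pm^2}{\Delta_\pm}\,k_\pm+O(\epsilon^3),\qquad k_\pm=\frac{\Delta_\pm^2}{\Delta_\pm^2+\omega^2}.
\]
The same calculation with constant forcing gives the expansion of Ref.~\cite{source},
\[
R(\one+\epsilon a)=\lambda_0+\epsilon^2\lambda_0\sum_\pm\frac{\lambda_\pm d_\pm^2}{\Delta_\pm}+O(\epsilon^3).
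\]
Since $0<\Delta_+<\Delta_-$, we can choose $\theta$ with $k_+/k_-<\theta<1$. Choose $d_\pm$ so that $\lambda_+d_+^2/\Delta_+=1$ and $\lambda_-d_-^2/\Delta_-=-\theta$. The steady sum is $1-\theta>0$, and the rhythmic sum is $k_+-\theta k_-<0$. For small $\epsilon>0$, the segment $K=\{\one+sa:|s|\le\epsilon\}$ therefore satisfies $\Lambda<\lambda_0=\min_KR$. This proves (c).

\paragraph{An unbounded advantage.}
For $m\ge2$, start with the block-diagonal matrix $W=I_m\oplus m(\one\one^\top-I_m)$. Let pattern $k$ have gain one at the $k$th node of each block and zero elsewhere, and let $K$ be the convex hull of these $m$ patterns. If $\theta_1\ge\theta_2$ are the two largest weights of a mixture, then $R\ge\max(\theta_1,m\sqrt{\theta_1\theta_2})$. This is at least $1/2$, because $\theta_1<1/2$ forces $\theta_2\ge1/(2m)$.

Now apply the patterns in turn, each for time $t_0$. The first block of the period map is $e^{t_0}I$. In the second block each generator has square zero, so the period map is polynomial in $t_0$. Hence $\Lambda=1/m$ for a sufficiently large $t_0$. Keep $t_0$ fixed, and add a small positive constant to every entry of $W$ and of each pattern. This restores the standing assumptions, and by continuity $\Lambda/\min_KR\le3/m$. \qed

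\subsection{Periodic activity and travelling waves}\label{sec:pfperiod}

We prove Theorem~\ref{thm:period}. The series $\Phi(T)=I+\beta TWD_{\bar g}+\cdots$ has nonnegative coefficients and an irreducible linear term. Thus $\rho(\Phi(T))$ increases strictly and continuously from $1$ to $\infty$ with $\beta$, and $\beta_c$ is well defined. At $\beta=\beta_c$, the linearization of Eq.~\eqref{eq:sis} has a positive periodic solution, which satisfies
\begin{equation}\label{eq:per}
x(t)=\beta_c\int_0^TP(t,s)WD_{g(s)}x(s)\,ds,\qquad
P(t,s)=\frac{e^{-\zeta((t-s)\bmod T)}}{1-e^{-\zeta T}}.
\end{equation}
For almost all $(t,s)$,
\[
P(t,s)+P(s,t)\le\coth\sigma,\qquad\sqrt{P(t,s)P(s,t)}=\frac1{2\sinh\sigma}.
\]

\paragraph{The lower bound.}
Put $U=\int_0^Tg\odot x$ and $E=\int_0^T\sum_ig_ix_i^2$. Pair Eq.~\eqref{eq:per} with $g(t)\odot x(t)$, integrate, and symmetrize in $t$ and $s$. Equation~\eqref{eq:ray} and Cauchy--Schwarz give
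\[
E\le\frac{\beta_c\coth\sigma}2\,U^\top WU
\le\frac{\beta_c\coth\sigma}2R(\bar g)\sum_i\frac{U_i^2}{\bar g_i}
\le\frac{\beta_cT\coth\sigma}2R(\bar g)\,E .
\]
Hence $\beta_c/\bar\beta_c\ge(\tanh\sigma)/\sigma$.

\paragraph{The upper bound.}
We use a symmetrization in the spirit of Friedland and Karlin~\cite{fk}. Let $r>0$ be a Perron vector of $WD_{\bar g}$, and let $Z=\sum_i\bar g_ir_i^2$. Multiply component $i$ of Eq.~\eqref{eq:per} by $g_i(t)r_i^2/x_i(t)$, sum, and integrate:
\[
TZ=\beta_c\int_0^T\!\!\int_0^T\sum_{i,j}g_i(t)r_iW_{ij}g_j(s)r_j\,P(t,s)\frac{r_ix_j(s)}{r_jx_i(t)}\,ds\,dt .
\]
Pair each term with the one obtained by exchanging $(i,t)$ and $(j,s)$. The arithmetic--geometric mean inequality gives $TZ\ge\beta_cT^2R(\bar g)Z/(2\sinh\sigma)$. Hence $\beta_c/\bar\beta_c\le(\sinh\sigma)/\sigma$.

\paragraph{Optimality.}
The following examples have some zero gains, and $\bar g=\one$. Adding a small positive constant to the gains changes $\beta_c$ arbitrarily little, by the strict monotonicity noted above.

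For the upper constant, take a single edge of unit weight and alternate the gains $(2,0)$ and $(0,2)$, each for time $T/2$. Then $R(\bar g)=1$, and $\Phi(T)$ has determinant one and trace $2+\beta^2T^2$. At threshold the trace is $2\cosh2\sigma$, so $\beta_cT=2\sinh\sigma$. This extremal role of alternation parallels that of bicolored Coxeter elements~\cite{mcmullen}.

For the lower constant, take an undirected ring of $n\ge3$ nodes with unit weights, so that $R(\bar g)=2$. During slot $k$, the interval $[kT/n,(k+1)T/n)$, give node $k\bmod n$ gain $n$ and all other nodes gain zero. With $\gamma=e^{\zeta T/n}$, set
\[
x(t)=\beta\int_{-\infty}^tWg(s)\,\gamma^{\lfloor ns/T\rfloor}\,ds .
\]
This vector is positive, and $x(t+T)=e^{\zeta T}x(t)$. It solves $\dot x=\beta WD_gx$ provided that the active node has value $\gamma^k$ during slot $k$. Summing the earlier inputs from its two neighbors shows that this condition is
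\[
\beta T\,\frac{\gamma^{-1}+\gamma^{1-n}}{1-\gamma^{-n}}=1 .
\]
A positive eigenvector belongs to the spectral radius, so this equation determines $\beta_c$. As $n\to\infty$, we obtain $\beta_cT\to\tanh\sigma$ and $\beta_c/\bar\beta_c\to(\tanh\sigma)/\sigma$. \qed

\paragraph{Failure on directed networks.}
Keep the same wave, but retain only the edges $j\to j+1$. The term $\gamma^{1-n}$ disappears, and $\beta_c\to(1-e^{-\zeta T})/T$. Every steady mixture of the wave's patterns has $\sum_ig_i=n$. It therefore has $R(g)=(\prod_ig_i)^{1/n}\le1$ and threshold at least $\zeta$. Taking $T$ and then $n$ large makes $\beta_c/\zeta$ arbitrarily small.

\subsection{Window averages}

We prove Proposition~\ref{prop:window} using P\'olya's representation of a convex kernel as a mixture of triangles~\cite{polya},
\[
w(t)=\int_{(0,\infty)}(L-t)_+\,w''(dL).
\]
Fix $T$. Let $f=g\odot x$ on $[0,T]$ and $f=0$ elsewhere, and put $E=\int_0^T\sum_ig_ix_i^2$. Pairing Eq.~\eqref{eq:renewal} with $f$ gives
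\begin{equation}\label{eq:energy}
E\le C\sqrt E+\frac\beta2\iint w(|t-s|)f(t)^\top Wf(s)\,ds\,dt .
\end{equation}
The constant $C$ is independent of $T$, because $w\in L^2$.

For $J=[r,r+L]\cap[0,T]$, let $U(r)=\int_Jf$. If $J$ has positive length, then $R(\int_Jg)\le LR_L$, since $J$ lies in a window of length $L$ contained in $[0,\infty)$. Equation~\eqref{eq:ray} and Cauchy--Schwarz give
\[
U(r)^\top WU(r)\le LR_L\sum_i\frac{U_i(r)^2}{\int_Jg_i}\le LR_L\int_J\sum_ig_ix_i^2 .
\]
Integrating over $r\in\mathbb R$ yields
\[
\iint(L-|t-s|)_+f(t)^\top Wf(s)\,ds\,dt\le L^2R_LE .
\]
The last term of Eq.~\eqref{eq:energy} is thus at most $\beta\tau E\int R_L\,\Pi(dL)$. By hypothesis, $E$ is then bounded uniformly in $T$, so $x\in L^2$. The convolution of two $L^2$ functions vanishes at infinity, and $w(t)\to0$. Equation~\eqref{eq:renewal} now gives $x(t)\to0$. \qed

\subsection{The regional bound}

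We prove Theorem~\ref{thm:region}. For fixed $\lambda>g_+\max_b\mu_b$, the effective gain in Eq.~\eqref{eq:eff} is continuous on admissible pairs and nondecreasing in $v_b$. Consequently, $F$ is lower semicontinuous and nondecreasing in $v$.

\paragraph{A moment inequality.}
Let a pattern $g\in\Omega$ have regional means $u$ and variances exactly $v$. For $\lambda>g_+\max_b\mu_b$, put $\psi_b(s)=s/(\lambda-\mu_bs)$. We claim that
\begin{equation}\label{eq:radau}
\langle\psi_b(g)\rangle_b\le\psi_b(\tilde g_b),
\end{equation}
with equality if $g$ takes two values in region $b$, one of which is $g_+$. This is a Gauss--Radau bound~\cite{gm}.

Drop the index $b$, and assume $v>0$, since $v=0$ is immediate. Put $g_*=u-v/(g_+-u)$. There is a law on $\{g_*,g_+\}$ with mean $u$ and variance $v$, whose expectation we denote by $\mathbb E$. Because $\psi'''\ge0$, the quadratic that matches $\psi$ at $g_+$ and is tangent to it at $g_*$ lies above $\psi$ on $[g_-,g_+]$. The average of this quadratic depends only on $(u,v)$, so $\langle\psi(g)\rangle\le\mathbb E\psi$.

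To evaluate $\mathbb E\psi$, set $A_0=\mathbb E[1/(\lambda-\mu s)]$ and $A_1=\mathbb E[(s-u)/(\lambda-\mu s)]$. Both atoms satisfy $(s-u)(s-z)=v$, which implies $(\lambda-\mu z)A_1=\mu vA_0$. Hence $\mathbb E\psi=uA_0+A_1=\tilde gA_0$. Also $1=\lambda A_0-\mu\mathbb E\psi=(\lambda-\mu\tilde g)A_0$. Therefore $\mathbb E\psi=\psi(\tilde g)$, which proves the claim.

\paragraph{Steady patterns.}
By equitability and symmetry, $W$ preserves the regionally constant vectors and their orthogonal complement. For $x\in\mathbb R^N$ and $m_b=\langle x\rangle_b$, Eq.~\eqref{eq:mu} gives
\begin{equation}\label{eq:split}
M^{-1}x^\top Wx\le m^\top(Q-D_\mu)m+\sum_b\mu_b\langle x^2\rangle_b .
\end{equation}
If $\lambda>F(u,v)$, then $\rho(QD_{\tilde g})\le\lambda$. Apply in turn Eq.~\eqref{eq:ray} for $Q$, Eq.~\eqref{eq:radau}, and Cauchy--Schwarz:
\begin{equation}\label{eq:chain}
m^\top(Q-D_\mu)m\le\sum_b\frac{m_b^2}{\psi_b(\tilde g_b)}\le\sum_b\frac{m_b^2}{\langle\psi_b(g)\rangle_b}\le\sum_b\Big\langle\Big(\frac\lambda g-\mu_b\Big)x^2\Big\rangle_b .
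\end{equation}
Together these give $x^\top Wx\le\lambda x^\top D_g^{-1}x$ for all $x$. Thus $R(g)\le F(u,v)$.

\paragraph{Time-varying patterns.}
The patterns allowed in (i) form a compact convex set on which $R\le F(u,v)$. Corollary~\ref{cor:ext}(i) therefore proves (i). For (ii), take $\nu$ from Eq.~\eqref{eq:subseq} and any decomposition $\nu=\sum_k\theta_k\nu^k$. Let $(u^k,v^k)$ be the regional moments of $\bar\nu^k$. Jensen's inequality gives
\[
v_b^k+(u_b^k-u_b)^2=\langle(\bar\nu^k-u_b)^2\rangle_b\le\int\langle(g-u_b)^2\rangle_b\,\nu^k(dg),
\]
so Eq.~\eqref{eq:pool} holds. Hence $\sum_k\theta_kR(\bar\nu^k)\le\widehat F(u,v)$, which proves (ii).

\paragraph{Sharpness.}
If $\mu_b\le Q_{bb}$, the matrix
\[
W^*=(Q-D_\mu)\otimes\frac{\one\one^\top}M+D_\mu\otimes I_M
\]
is symmetric, nonnegative, irreducible, and equitable with quotient $Q$. It gives equality in Eqs.~\eqref{eq:mu} and~\eqref{eq:split}.

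Let $g$ take exactly two values in each region, one of them $g_+$, and let $(u,v)$ be its moments. We show that $R(g)=F(u,v)$ on $W^*$. The diagonal of $W^*D_g$ gives $R(g)\ge g_+\max_b\mu_b$. If $g_+\max_b\mu_b<\lambda<F(u,v)$, choose $m$ with $m^\top Qm>\lambda m^\top D_{\tilde g}^{-1}m$, and put $x_i=m_b\psi_b(g_i)/\psi_b(\tilde g_b)$ in region $b$. The first inequality in Eq.~\eqref{eq:chain} is then strictly reversed, and the other two are equalities. Hence $R(g)>\lambda$, and so $R(g)=F(u,v)$.

Now take any admissible $(u,v)$ with all $v_b>0$. In each region, round the mass of the atom at $g_+$ down to a multiple of $1/M$, and raise the lower atom to preserve the mean. This defines patterns in $\Omega$ with means $u$ and with variances that are at most $v$ and converge to $v$. By lower semicontinuity, their spectral radii converge to $F(u,v)$. The bound in (i) is therefore sharp.

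For (ii), take a mixture satisfying Eq.~\eqref{eq:pool}. Replace the first two raw moments of each component by $1-\eta$ times themselves plus $\eta$ times those of $(u,v)$. This preserves admissibility and Eq.~\eqref{eq:pool}, and it makes every variance positive. By lower semicontinuity, the loss in $\sum_k\theta_kF(u^k,v^k)$ is arbitrarily small for small $\eta$. Approximate each component by a pattern on the same $W^*$, as above, and switch slowly among these patterns with time fractions $\theta_k$. The hypotheses of (ii) hold, and Sec.~\ref{sec:pfsharp} shows that $\Lambda$ approaches the value of the mixture. This proves (iii). \qed

\end{document}
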